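# The Limits of Trace Bounds for Interior Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how far the two-trace bounds for an interior eigenvalue can be improved, in the worst case, by using more traces. For an $n\times n$ matrix with real eigenvalues, we find an asymptotically exact formula for the longest range of $\lambda_k$ left open by $\operatorname{trace}A,\dots,\operatorname{trace}A^d$, measured in standard deviations of the spectrum. The formula holds for $d\ge2$ when $k/n$ stays away from $0$ and $1$ and $n-d\to\infty$. In particular, halving the two-trace interval for the median eigenvalue takes $(1+o(1))(6n\log^2n)^{1/3}$ traces.

## 1 Introduction

A best possible eigenvalue bound is the optimal value of a program whose constraints record what is known about the matrix. It can be improved only by adding constraints, and it is natural to ask how many are needed.

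For example, let $A$ have real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with mean $m=\operatorname{trace}A/n$ and variance $s^2=\operatorname{trace}A^2/n-m^2$. Wolkowicz and Styan [9] show that

$$m-s\left(\frac{k-1}{n-k+1}\right)^{1/2}\le\lambda_k\le m+s\left(\frac{n-k}{k}\right)^{1/2}. \tag{1}$$

Wolkowicz [8] derives the lower bound from the Karush-Kuhn-Tucker conditions, along with bounds for sums, differences and ratios. He points out that explicit solutions depend on keeping the constraints simple. We show that, when the first $d$ traces are all imposed, the worst case still has an explicit asymptotic solution.

Call two decreasingly ordered vectors $\lambda,\mu\in\mathbb R^n$ *matched* if $\sum_i\lambda_i^j=\sum_i\mu_i^j$ for $j=1,\dots,d$, where $2\le d<n$. Consider the program

$$W(n,k,d):=\max\left\{\frac{\lambda_k-\mu_k}{s}:\ \lambda,\mu\text{ matched},\ s>0\right\}. \tag{2}$$

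The first $d$ traces always confine $\lambda_k$ to an interval of length $Ws$, and no method that uses only these traces can guarantee a shorter one. Since (2) is invariant under shifts, this remains true for positive definite diagonal matrices.

Put $p=k/n$ and $\theta=\pi\min\{k/d,\,(n-k)/d,\,1/2\}$. We prove that, if $p$ stays away from $0$ and $1$ and $n-d\to\infty$, then

$$W(n,k,d)\sim\left(p(1-p)+\frac{d^3}{8n\log^2(n-d)\,\sin^2\theta}\right)^{-1/2}. \tag{3}$$

The first term alone gives the asymptotic length of the interval (1). Thus (1) remains asymptotically optimal in the worst case for every $d=o(n^{1/3}\log^{2/3}n)$.

Bounds involving higher moments are given in [3], and the program with the sum and one strictly convex constraint is solved in [6]. The closest results for a growing number of traces appear to be [1] and [5]. Anari, Oveis Gharan, Saberi and Srivastava [1] study the largest entry of a nonnegative spectrum. For $d>\log n$, they place the best relative error between the orders $(\log(2n/d)/d)^2$ and $(\log n/d)^2$. Kong and Valiant [5] show that $d$ moments determine a distribution on $[-1,1]$ to within order $1/d$ in Wasserstein distance, and no better. In both papers the error is measured against the size of the whole spectrum. In (2), as in (1), only $s$ sets the scale. A few outlying eigenvalues are then permitted, and these produce the power $d^3$.

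Chebyshev nodes are used to build matched pairs in [1, 5], and we use them too. Level sets of power sums with prescribed multiplicities were studied by Arnold [2]. The substitution $z^2=1+u^2$ is classical in approximation on two intervals, and our use of half-plane mappings is in the spirit of the comb functions surveyed in [4].

### 1.1 Outline

Section 2 gives a necessary condition and a sufficient condition for spectra to be matched. Section 3 proves (3), by constructing a matched pair and then showing that it is asymptotically optimal. Section 4 finds the same threshold $n^{1/3}\log^{2/3}n$ for differences and Kantorovich ratios of interior eigenvalues.

Throughout, $0<\delta<1/2$ is fixed, $r:=n-d$, and logarithms are natural. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\delta$. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\alpha)=\cos d\alpha$.

## 2 Feasibility Conditions

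### 2.1 A Linear Program

We first reduce a matched pair to $d+1$ points, which we call *nodes*.

**Lemma 1.** *Suppose that $\lambda,\mu$ are matched, $\lambda_k=1$, $\mu_k=-1$, and $0<\varepsilon<1/2$. Then there are distinct real nodes $x_0,\dots,x_d$, with $|x_0|<\varepsilon$, that have the following properties.*

1. *The open interval spanned by any three consecutive nodes contains at least two entries of $\lambda$ and at least two entries of $\mu$.*
2. *The numbers $y_j=(x_j-x_0)/(1-\varepsilon)$, $j=1,\dots,d$, satisfy $|y_j|\ge1$. With $f(z)=\prod_j(1-z/y_j)$,*

$$\frac1{zf(z)}=\frac1z+\sum_{j=1}^d\frac{w_j}{z-y_j},\qquad\sum_{j=1}^d\frac{|w_j|}{y_j^2}\le\frac{4r}{\varepsilon}. \tag{4}$$

*Proof.* Let $\xi(t)=\#\{i:\lambda_i>t\}-\#\{i:\mu_i>t\}$. This integer-valued function has compact support and total variation at most $2n$, and $\xi\ge1$ on $(-1,1)$. Since the pair is matched, $\int t^j\xi(t)\,dt=0$ for $0\le j<d$. Hence $\xi$ changes sign at least $d$ times. Its variation is therefore at least $2(\max|\xi|+d)$, which gives $|\xi|\le r$.

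Divide the support into intervals on which $\xi$ is constant and nonzero, cutting also at $\pm\varepsilon$. On each interval apply a Gauss quadrature rule of sufficiently high order. We obtain positive masses $a_t$ on a finite set, with

$$\sum_ta_t\operatorname{sgn}\xi(t)\,t^j=0\quad(0\le j<d),\qquad\sum_{|t|<\varepsilon}a_t\ge2\varepsilon,\qquad\sum_t\frac{a_t}{1+t^2}\le4r.$$

The last inequality uses $\int|\xi|/(1+t^2)\,dt\le\pi r$. So the following linear program on that finite set has value at most $2r/\varepsilon$:

$$\begin{array}{ll}\min&\sum_ta_t/(1+t^2)\\ \text{subject to}&\sum_ta_t\operatorname{sgn}\xi(t)\,t^j=0,\quad j=0,\dots,d-1,\\ &\sum_{|t|<\varepsilon}a_t=1,\qquad a\ge0.\end{array}$$

An optimal basic solution has at most $d+1$ positive variables. It has exactly $d+1$, because Vandermonde matrices are nonsingular. Take the corresponding points as the nodes. The signed masses $w_j=a_{x_j}\operatorname{sgn}\xi(x_j)$ must be proportional to $1/\prod_{i\ne j}(x_j-x_i)$, so they alternate in sign along the real line.

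Across three consecutive nodes, $\xi$ thus both falls and rises by at least $2$. This proves property 1. Alternation also shows that exactly one node, called $x_0$, lies in $(-1,1)$. Then $|x_0|<\varepsilon$ and $w_0=1$, so the $w_j$ are the residues in (4). Finally, $|y_j|\ge|x_j|\ge1$ gives $y_j^{-2}\le2/(1+x_j^2)$, and the bound in (4) follows. ■

### 2.2 Sensitivity Analysis

Suppose now that one eigenvalue $t$ is moved. The next lemma shows how the others can respond so that the traces stay fixed. For distinct $x_1,\dots,x_q$, let

$$\Phi_j(t;x)=\prod_{i\ne j}\frac{t-x_i}{x_j-x_i}.$$

**Lemma 2.** *Let $N_1,\dots,N_q$ be positive integers. Suppose that $x_1(t),\dots,x_q(t)$ are distinct on an interval and satisfy*

$$N_jx_j'(t)=-\Phi_j(t;x(t)),\qquad j=1,\dots,q. \tag{5}$$

*Then $t^i+\sum_jN_jx_j(t)^i$ is constant for $i=1,\dots,q$.*

*Proof.* The derivative is $i\bigl(t^{i-1}-\sum_j\Phi_j(t;x)x_j^{i-1}\bigr)$, which vanishes by Lagrange interpolation. ■

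An eigenvalue of high multiplicity $N_j$ therefore moves very little. We will arrange that high multiplicities are needed only near $t$, where they add little to the variance.

## 3 The Worst-Case Interval

**Theorem 1.** *There is $r_0=r_0(\delta)$ such that, if $\delta n\le k\le(1-\delta)n$, $d\ge2$ and $r=n-d\ge r_0$, then*

$$W(n,k,d)^{-2}=\left(1+O\!\left(\frac{\log\log r}{\log r}\right)\right)\left(p(1-p)+\frac{d^3}{8n\log^2r\,\sin^2\theta}\right),$$

*where $p=k/n$ and $\theta=\pi\min\{k/d,(n-k)/d,1/2\}$.*

For the proof, set

$$\eta=\frac{\log\log r}{\log r},\qquad V=ns^2,\qquad V_0=4np(1-p),\qquad\Gamma=\frac{d^3}{2\log^2r\,\sin^2\theta}.$$

Note that $\sin\theta\asymp1$. By affine invariance, the theorem says that the least $V$ over matched pairs with $\lambda_k-\mu_k=2$ is $(1+O(\eta))(V_0+\Gamma)$.

### 3.1 Generating Matched Spectra

Let $L$ be large in terms of $\delta$, let $d\ge L^3$, and let $a$ be an integer with $\delta d/2\le a\le d/2$. Put

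$$\phi=\frac{\pi a}d,\qquad\rho=\frac d{L\sin\phi},\qquad M=\lceil e^LL^{19}\rceil,$$

$$\Omega(u)=T_d\!\left(\cos\phi+\frac u\rho\right)\prod_{i=1}^5\left(u^2-\frac{i^2}{25L^2}\right).$$

Let $u_1,\dots,u_{d+10}$ be the zeros of $\Omega$. Exactly $a+5$ are positive. Define

$$y(u)=\operatorname{sgn}(u)\sqrt{1+u^2},\qquad y_j=y(u_j),\qquad N_j=\lceil e^LL^{17}|y_j|^{-7}\rceil.$$

**Lemma 3.** *With this notation,*

$$10+\sum_j(N_j-1)y_j^2\le M. \tag{6}$$

*Moreover, there are functions $x_j(t)$, defined for $|t|\le1-1/L$, such that $x_j(0)=y_j$, $|x_j(t)-y_j|\le L^{-5}$, and $t^i+\sum_jN_jx_j(t)^i$ is constant for $i=1,\dots,d$.*

*Proof.* **Step 1: spacing.** With $\alpha_j=(2j-1)\pi/(2d)$, the zeros of the Chebyshev factor are

$$u_j^\pm=\rho\bigl(\cos(\phi\mp\alpha_j)-\cos\phi\bigr)=\pm2\rho\sin(\alpha_j/2)\sin(\phi\mp\alpha_j/2).$$

Here $j\le a$ for the plus sign and $j\le d-a$ for the minus sign. Hence

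$$|u_j^\pm|\asymp\frac jL,\qquad|u_j^++u_j^-|\lesssim\frac{j^2}{Ld}\quad(j\le a). \tag{7}$$

Also $|u_1^\pm|\sim\pi/(2L)$ as $L\to\infty$, so these zeros all have modulus at least $3/(2L)$. From (7) we get $\sum_jy_j^{-2}\lesssim L$. Therefore $\sum_j(N_j-1)y_j^2\lesssim e^LL^{18}$, which proves (6).

If $|u_j|$ is at most a small constant times $\rho$, its distance to the other zeros is $\gtrsim1/L$. Otherwise this distance is $\gtrsim\rho/d^2\gtrsim L^{-2}|y_j|^{-1}$. Since $y'(u)\gtrsim1/L$ for $|u|\ge1/(5L)$, we have, for $i\ne j$,

$$\frac1{|y_i-y_j|}\lesssim L^3|y_j|,\qquad\frac1{|y_i-y_j|}\lesssim\frac{L^3y_j^2}{|y_i|}. \tag{8}$$

The second estimate follows from the first and $|y_i|\le|y_j|+|y_i-y_j|$.

**Step 2: cancellation.** Suppose that $F$ is odd on $\mathbb R\setminus\{0\}$, vanishes at infinity, and satisfies $|F'(u)|\lesssim u^{-4}$. The ten additional zeros cancel in $\sum_jF(u_j)$. Pairing $u_j^+$ with $u_j^-$ and using (7), we get

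$$\Bigl|\sum_jF(u_j)\Bigr|\lesssim\sum_{j\le a}\frac{j^2}{Ld}\,\frac{L^4}{j^4}+\sum_{j>a}\frac{L^3}{j^3}\lesssim\frac{L^3}d\le1. \tag{9}$$

In addition, $\sum_j1/u_j=0$, because $T_d'(\cos\phi)=0$. Taking $F(u)=1/y(u)-1/u$ gives $\sum_j1/y_j=O(1)$. Now use

$$\frac1{y_j-y_i}=-\frac1{y_i}+\frac{y_j}{y_i(y_j-y_i)}$$

and (8) to obtain

$$\Bigl|\sum_{i\ne j}\frac1{y_j-y_i}\Bigr|\lesssim L^4|y_j|^3. \tag{10}$$

**Step 3: the interpolation polynomials.** Let $\omega$ be the polynomial with zeros $y_j$ and the same leading coefficient as $\Omega$. For $|\zeta|\ge1$, write $z=(\zeta+\zeta^{-1})/2$ and $u=(\zeta-\zeta^{-1})/2$. For real $v\ne0$, put $\psi(v)=y(v)-v\in(-1,1)$. Factoring $z-y_j$ and $u-u_j$ as functions of $\zeta$ gives

$$\omega(z)=\Omega(u)R(\zeta),\qquad R(\zeta)=\prod_j\frac{1-\psi(u_j)/\zeta}{1+\psi(u_j)/\zeta}.$$

Consider the odd function $F(v)=\operatorname{artanh}(\psi(v)/\zeta)-1/(2\zeta v)$. For $v>0$,

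$$F'(v)=-\frac{\psi(v)}{\zeta\,y(v)\,(1-\psi(v)^2/\zeta^2)}+\frac1{2\zeta v^2}=O(v^{-4}),$$

uniformly in $\zeta$. For $v\le1$ this follows from $1-\psi^2=2v\psi$, and for $v\ge1$ from $\psi/y=1/(2v^2)+O(v^{-4})$. Since $\log R=-2\sum_jF(u_j)$, estimate (9) shows that $|R|\asymp1$.

If $z=t\in[-1,1]$, then $u$ is purely imaginary and $|u|\le1$. Write $\cos\phi+u/\rho=\cos(\alpha+i\beta)$. The real parts give $|\sin\alpha|\ge\sin\phi$. The imaginary parts then give $|\beta|\le1/(\rho\sin\phi)=L/d$. Thus $|\omega(t)|\lesssim e^L$.

At a Chebyshev zero we have $|T_d'|\ge d$, and the other factor of $\Omega$ is $\gtrsim u_j^{10}\gtrsim L^{-10}y_j^{10}$. At an additional zero, the Chebyshev factor has modulus at least $\cos1-o(1)>1/2$, and the derivative of the other factor has modulus $\gtrsim L^{-9}$. Since $du/dz=y_j/u_j\ge1$, both cases give $|\omega'(y_j)|\gtrsim L^{-10}y_j^{10}$. Therefore, for $|t|\le1-1/L$,

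$$|\Phi_j(t;y)|=\frac{|\omega(t)|}{|t-y_j|\,|\omega'(y_j)|}\lesssim e^LL^{11}y_j^{-10}. \tag{11}$$

**Step 4: the motion.** Consider the box $x_j=y_j+h_j$, $|h_j|\le e_j:=L^{-5}|y_j|^{-3}$. In passing from $y$ to $x$, the modulus of the numerator of $\Phi_j$ grows by a factor of at most $\exp(L\sum_ie_i)=O(1)$. The denominator is multiplied by $\prod_{i\ne j}(1+\sigma_i)$, where $\sigma_i=(h_j-h_i)/(y_j-y_i)$. By (8),

$$\frac{|h_i|}{|y_j-y_i|}\lesssim\frac1{L^2y_i^2},\qquad\frac{|h_j|}{|y_j-y_i|}\lesssim\frac1{L^2|y_i|}.$$

Together with (10), this gives $\sum_i\sigma_i=O(1/L)$ and $\sum_i\sigma_i^2=O(L^{-3})$. So the $x_j$ remain distinct, the product is $1+O(1/L)$, and (11) holds throughout the box.

Solve (5) with $x(0)=y$. While the solution is in the box, $|x_j'|\lesssim e_j/L$. For large $L$ it cannot reach the boundary, so it exists and remains in the box for all $|t|\le1-1/L$. ■

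*Proof of the lower bound on $W$ in Theorem 1.* We may assume that $d\ge n^{1/4}$. Indeed, $W$ is nonincreasing in $d$, and $\Gamma=O(n^{3/4})$ is negligible when $d\le\lceil n^{1/4}\rceil$. Changing signs replaces $k$ by $n+1-k$ and alters $V_0+\Gamma$ by a factor $1+O(1/n)$. So we may also assume that $k\le(n+1)/2$.

Apply Lemma 3 with

$$L=\log r-20\log\log r,\qquad a=\min\{\lfloor d/2\rfloor,\ k-1-M\}.$$

Then $M\le1+r/\log r$ and $\phi=\theta+O(1/L)$. Hence $d\rho^2/2=(1+O(\eta))\Gamma$.

List each $x_j(t)$ with multiplicity $N_j$. By (6), at most $a+M\le k-1$ entries are positive. At most $d-a+M\le n-k$ are negative; for either value of $a$, this inequality follows from $r\ge2M+2$. Put $b=\rho\cos\phi\ge0$. Add copies of $1$ until there are $k-1$ positive entries, and copies of $-1-b$ until there are $n-k$ negative entries. Finally, add $t$.

The $k$-th largest entry is now $t$, and the first $d$ power sums do not depend on $t$. The choices $t=\pm(1-1/L)$ give a matched pair with $\lambda_k-\mu_k=2-2/L$.

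We bound $V$ by the sum of squared distances from $2p-1-b$ at $t=0$. For the Chebyshev zeros, $\sum(u_j+b)^2=d\rho^2/2$. Since $|y_j-u_j|\le1$ and $\rho\ge L^2$, one copy of each $y_j$, together with $t$, contributes $(1+O(1/L))d\rho^2/2$. By (6), the further copies contribute $O(M(1+b^2))$. The copies of $-1-b$ contribute at most $4(n-k)p^2$. There are two cases.

1. If $a=\lfloor d/2\rfloor$, then $b=O(1/L)$. The copies of $1$ contribute at most $4k(1-p)^2+O(n/L)$, and $M(1+b^2)=O(n/L)$.
2. Otherwise $d\asymp n$, and there are at most $M$ copies of $1$. Their contribution and $M(1+b^2)$ are both $O(M\rho^2)=O(d\rho^2/L)$.

In both cases $V\le(1+O(\eta))(V_0+\Gamma)$, as required. ■

### 3.2 Optimality

We now show that the nodes of every matched pair are asymptotically at least as spread out as those in the construction.

**Lemma 4.** *Under the hypotheses of Theorem 1, let $d\ge n^{1/4}$, and take $\varepsilon=1/\log r$ in Lemma 1. Obtain $J$ from $\{1,\dots,d\}$ by deleting the indices of the two largest and the two smallest $y_j$. Then, for every real $m'$,*

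$$7m'^2+\sum_{j\in J}(y_j-m')^2\ge(1-O(\eta))\,\Gamma.$$

*Proof.* **Step 1: two polynomials that are large on a half-plane.** Put $K=4r/\varepsilon$. By (4), there is a constant $\beta$ with

$$\frac1{f(z)}=1+\beta z+z^2\sum_j\frac{w_j}{y_j(z-y_j)}.$$

Since $|f(i)|\ge1$, setting $z=i$ gives $|\beta|\le2+K\le3K$. Suppose that $z$ has distance at least $\gamma\in(0,1]$ from every $y_j$. Then $|y_j|\le|z-y_j|(1+|z|)/\gamma$, and so $|1/f(z)|\le K(1+|z|)^3/\gamma$. Each of the four deleted factors of $f$ has modulus at most $1+|z|$. Hence $g(z)=\prod_{j\in J}(z-y_j)$ satisfies

$$|g(z)|\ge\frac{\gamma\,|g(0)|}{K(1+|z|)^7}. \tag{12}$$

Define

$$E=d+3,\qquad\Lambda=\log(3^8K\varepsilon^{-9})=(1+O(\eta))\log r,\qquad c=\bigl(|g(0)|e^{-\Lambda}\bigr)^{1/E},$$

$$Q(z)=z^7g(z),\qquad P(u)=u^{14}\prod_{j\in J}(u^2+1-y_j^2).$$

Both polynomials have only real zeros, and $\deg Q=E$. We claim that

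$$|Q(z)|\ge c^E\quad(\operatorname{Im}z\ge\varepsilon),\qquad|P(u)|\ge c^{2E}\quad(\operatorname{Im}u\ge\varepsilon). \tag{13}$$

The first inequality follows from (12), with $\gamma=\varepsilon$ and $1+|z|\le2|z|/\varepsilon$.

For the second, let $z^2=1+u^2$, so that $|P(u)|=|u|^{14}|g(z)g(-z)|$. Put $X=(y_j^2-1)^{1/2}$. Both $|u-X|$ and $|u+X|$ are at least $\varepsilon$, and the larger is at least $(|u|^2+X^2)^{1/2}\ge\varepsilon|y_j|$. Thus $|z^2-y_j^2|\ge\varepsilon^2|y_j|$, which forces $|{\pm z}-y_j|\ge\varepsilon^2/3$. Now use (12) with $\gamma=\varepsilon^2/3$ and $1+|z|\le3|u|/\varepsilon$.

**Step 2: a lower bound for $c$.** The function $\log(|P(u)|/c^{2E})$ is nonnegative and harmonic for $\operatorname{Im}u>\varepsilon$, and it equals $2\Lambda$ at $u=i$. By Harnack's inequality, its value at $iY$ is at most $2\Lambda Y/(1-\varepsilon)$ for $Y\ge1$. Take $Y=\sqrt{1+\tau^2}$ with $\tau>0$. Since $|P(iY)|\ge|Q(i\tau)|^2$, we get

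$$\log\frac{|Q(i\tau)|}{c^E}\le\frac{\Lambda(1+\tau)}{1-\varepsilon}. \tag{14}$$

For $\tau=1$, the left side is $\Lambda+\frac12\sum_J\log(1+y_j^{-2})$. Hence $\sum_Jy_j^{-2}\lesssim\Lambda$.

Let $h(z)=\exp\bigl(E^{-1}\sum_q\log(z-q)\bigr)$, where $q$ runs over the zeros of $Q$ with multiplicity and the logarithms are principal. On $\operatorname{Im}z\ge\varepsilon$, we have $0<\arg h<\pi$, $|h|\ge c$, and $h-z$ is bounded. So $H=h+c^2/h$ satisfies

$$\operatorname{Im}H=2c\,\sinh\bigl(\log(|h|/c)\bigr)\,\sin(\arg h)\ge0.$$

The bounded harmonic function $\operatorname{Im}(H-z)$ is at least $-\varepsilon$ on the boundary line, and hence on the whole half-plane. Thus $\operatorname{Im}H(i\tau)\ge\tau-\varepsilon$. Take $\tau=1/\varepsilon$ and use (14), noting that $\Lambda\tau/E=O(\varepsilon)$. This gives

$$\frac{2c\Lambda}E\,\sin\bigl(\arg h(i\tau)\bigr)\ge1-O(\varepsilon). \tag{15}$$

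Let $d_+$ and $d_-$ count the positive and negative $y_j$, $j\in J$. By the Cauchy-Schwarz inequality and $d\ge n^{1/4}$,

$$\Bigl|\arg h(i\tau)-\frac{\pi d_+}d\Bigr|\lesssim\frac1d\Bigl(1+\tau\sum_J|y_j|^{-1}\Bigr)\lesssim\tau\sqrt{\Lambda/d}\lesssim\varepsilon.$$

At most $k-1$ entries of $\mu$ exceed $x_0$, and at most $n-k$ entries of $\lambda$ lie below it. Property 1 of Lemma 1 therefore gives $d_+\le k$ and $d_-\le n-k+1$. Since $d_++d_-=d-4$, we obtain $\sin(\arg h(i\tau))\le\sin\theta+O(\varepsilon)$. By (15),

$$c\ge(1-O(\varepsilon))\,\frac d{2\Lambda\sin\theta}. \tag{16}$$

**Step 3: the second moment.** Let $\nu$ be the semicircle probability distribution on $[m'-2c,m'+2c]$, and let $U(z)=\int\log|z-x|\,d\nu(x)$. We use two standard facts (see, e.g., [7, Ch. IV]). For real $q$,

$$U(q)\le\log c-\frac12+\frac{(q-m')^2}{4c^2}.$$

Also, the Cauchy transform $\bigl(z-m'-\sqrt{(z-m')^2-4c^2}\bigr)/(2c^2)$ of $\nu$ has modulus at most $1/c$. Thus $U(q-i\varepsilon)\le U(q)+\varepsilon/c$. By (13),

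$$E\log c\le\int\log|Q(x+i\varepsilon)|\,d\nu(x)\le E\Bigl(\log c-\frac12+\frac\varepsilon c\Bigr)+\sum_q\frac{(q-m')^2}{4c^2}.$$

Therefore $\sum_q(q-m')^2\ge2Ec^2(1-2\varepsilon/c)$, and (16) completes the proof. ■

*Proof of the upper bound on $W$ in Theorem 1.* Let $\lambda,\mu$ be matched, with $\lambda_k=1$ and $\mu_k=-1$. Let $\mathbf 1$ be the vector of ones, let $\chi$ be the indicator vector of $\{1,\dots,k\}$, and put

$$v=\frac\chi k-\frac{\mathbf 1}n,\qquad v'=\frac{\mathbf 1}n-\frac{\mathbf 1-\chi}{n-k}.$$

These vectors have entries $O(1/n)$, and

$$\langle\lambda-m\mathbf 1,v\rangle\ge1-m,\qquad\langle\mu-m\mathbf 1,v'\rangle\ge1+m,\qquad\|v\|+\|v'\|=\frac2{\sqrt{V_0}}. \tag{17}$$

The Cauchy-Schwarz inequality gives $V\ge V_0$ and $1+m^2\lesssim V/n$. This settles the case $d<n^{1/4}$, where $\Gamma$ is negligible.

For $d\ge n^{1/4}$, apply Lemma 4 with $m'=(m-x_0)/(1-\varepsilon)$. We get

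$$B:=\sum_{j\in J}(x_j-m)^2\ge(1-O(\eta))\Gamma-O(V/n). \tag{18}$$

Next we transfer this sum to the eigenvalues. Sort all the nodes as $t_0<\dots<t_d$. Those indexed by $J$ lie among $t_2,\dots,t_{d-2}$. By Lemma 1, we can assign to $t_{d-2},t_{d-3}$ two entries of $\lambda$ in $(t_{d-2},t_d)$, then to $t_{d-4},t_{d-5}$ two entries in $(t_{d-4},t_{d-2})$, and so on. Use this assignment for the nodes indexed by $J$ that are at least $m$. For those below $m$, use the mirror assignment starting from $t_0$.

The assigned indices are distinct, and each entry is farther from $m$ than its node. So there is a set of at most $d$ indices on which $\sum(\lambda_i-m)^2\ge B$. The same holds for $\mu$. In particular, $V\ge B$.

If $d>\sqrt n$, then $V_0=O(\eta\Gamma)$, and (18) suffices. If $d\le\sqrt n$, split each inner product in (17) into the assigned indices and the rest. Applying the Cauchy-Schwarz inequality to each part yields

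$$2\le\frac{2\sqrt{V-B}}{\sqrt{V_0}}+O\!\left(\frac{\sqrt{dV}}n\right).$$

Hence $V_0\le V-B+O(n^{-1/4}V)$. With (18), this gives $V\ge(1-O(\eta))(V_0+\Gamma)$. ■

**Corollary 1.** *Fix $0<\tau<1$, and let $k/n\to p\in(0,1)$. The least $d$ for which $W(n,k,d)\le\tau\,W(n,k,2)$ is*

$$(2+o(1))\left(p(1-p)(\tau^{-2}-1)\,n\log^2n\right)^{1/3}.$$

*Proof.* For $d$ of this order, $\theta=\pi/2$ and $\log r\sim\log n$. Solve (3) for $d$, and use the monotonicity of $W$ in $d$. ■

The choice $p=\tau=1/2$ gives the number $(6n\log^2n)^{1/3}$ stated in the abstract.

## 4 Differences and Ratios

Theorems 9 and 10 of [8] use two traces to bound $\lambda_k-\lambda_\ell$ and the Kantorovich ratio $(\lambda_k-\lambda_\ell)/(\lambda_k+\lambda_\ell)$. Two copies of our construction show that these quantities have the same threshold.

**Theorem 2.** *Fix $m$ and $s>0$, and let $n\to\infty$ with $\delta n\le k<\ell\le(1-\delta)n$.*

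1. *Suppose that $d=o(n^{1/3}\log^{2/3}n)$. For any ordered $\nu\in\mathbb R^n$ with mean $m$ and variance $s^2$, there is a matched pair with this mean and variance such that*
$$\lambda_k=\nu_k+o(1),\qquad\lambda_\ell=\nu_\ell+o(1),\qquad\mu_k=\mu_\ell.$$
2. *Suppose that $d/(n^{1/3}\log^{2/3}n)\to\infty$. Then every matched pair with variance $s^2$ satisfies $\lambda_k-\mu_k=o(1)$ and $\lambda_\ell-\mu_\ell=o(1)$.*

*Proof.* Part 2 follows from Theorem 1 applied with $\min\{d,\lfloor n/2\rfloor\}$ traces.

For part 1, replace the entries of $\nu$ in each of the blocks $i<k$, $k<i<\ell$ and $i>\ell$ by the block average. This preserves the order, the mean, $\nu_k$ and $\nu_\ell$, and it does not increase the variance. All entries are now $m+O(s)$. After a fixed affine change, we may assume that $m=0$ and that all entries lie in $[-1/2,1/2]$.

Apply Lemma 3 with $L=\frac12\log n$, with the least even integer $D\ge\max\{d,L^3\}$ in place of $d$, and with $a=D/2$. The $y_j$ and their multiplicities are symmetric about $0$. Moreover, $N:=\sum_jN_j=o(n)$ and $\sum_jN_jy_j^2=O(D^3/L^2+M)=o(n)$.

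Take two copies of this system, with parameters $t$ and $t'$. Put $t$ in position $k$ and $t'$ in position $\ell$. Replace the first $N+1$ and the last $N+1$ entries by the remaining $2N$ entries of the two systems and a pair $\pm Z$. Choose $Z\ge1$ so that the total sum of squares is $ns^2+o(n)$. The mean is $o(1)$, and the first $d$ power sums do not depend on $(t,t')$.

For $\lambda$, take $(t,t')=(\nu_k,\nu_\ell)$. For $\mu$, take both parameters equal to the middle block average, or to $\nu_k$ if that block is empty. A common affine map tending to the identity restores the mean and variance exactly. ■

Choose $\nu$ to maximize the difference subject to the two trace constraints. Part 1 then gives values of the first $d$ traces that are consistent both with difference $0$ and, up to $o(1)$, with the two-trace maximum. Above the threshold, part 2 shows that the range of the difference shrinks to a point. Both conclusions also hold for the Kantorovich ratio, provided that the two trace constraints bound $\lambda_k+\lambda_\ell$ below by a positive constant.

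## 5 Conclusion

We have found the asymptotic worst-case accuracy of the best bounds for an interior eigenvalue that can be generated from the first $d$ traces, when $n-d\to\infty$. The two-trace bounds for such eigenvalues and their differences, and for their ratios when the denominator stays away from zero, cannot be improved asymptotically in the worst case with $o(n^{1/3}\log^{2/3}n)$ traces.

For a particular matrix, a few more traces may of course help a great deal. We have not treated $k/n\to0$ or $1$, bounded $n-d$, or the threshold for the sums $\lambda_k+\lambda_\ell$ considered in [8].

## References

1. N. Anari, S. Oveis Gharan, A. Saberi, and N. Srivastava. Approximating the largest root and applications to interlacing families. arXiv:1704.03892, 2017.
2. V.I. Arnold. Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.*, 20:125–127, 1986.
3. M. Bianchi and A. Torriero. Some localization theorems using a majorization technique. *J. Inequal. Appl.*, 5:433–446, 2000.
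4. A. Eremenko and P. Yuditskii. Comb functions. *Contemp. Math.*, 578:99–118, 2012.
5. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 45:2218–2247, 2017.
6. A. Kovačec, J.K. Merikoski, O. Pikhurko, and A. Virtanen. Optimizers for sub-sums subject to a sum- and a Schur-convex constraint with applications to estimation of eigenvalues. *Math. Inequal. Appl.*, 6:745–763, 2003.
7. E.B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
8. H. Wolkowicz. Generating eigenvalue bounds using optimization. Research Report CORR 2009-02, University of Waterloo, 2009.
9. H. Wolkowicz and G.P.H. Styan. Bounds for eigenvalues using traces. *Linear Algebra Appl.*, 29:471–506, 1980.
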